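\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ldim}{Ldim}

\title{On the Limits of Smooth Lower Models for Non-Euclidean Bundle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated proximal bundle method of Fersztand and Sun replaces the cutting-plane model by the least smooth convex function that interpolates the bundle. For the Euclidean norm, this function is the value of a small convex program. We study how well it can be approximated for other norms, the loss being the factor by which the smoothness constant is inflated. Suppose that the bundle has $N$ cuts and that the dual norm is given by an oracle. In the worst case over dimensions, norms and bundles, every randomized algorithm making $N^k$ queries, $k\ge2$, loses a factor $\Omega(\log N/\log k)$. An explicit cut aggregation scheme matches this bound when $\log k\le(\log N)^{1/3}$. We also consider the $\ell_1$ norm, for which the least interpolant of certain bundles encodes the Littlestone dimension up to absolute constants. Under the randomized Gap Exponential Time Hypothesis, the best factor achievable in polynomial time for this norm is $\Theta(\log N)$.
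\end{abstract}

\section{Introduction}
\subsection{Problem setup}
Let $\|\cdot\|$ be any norm on $\R^n$, with dual norm $\|\cdot\|_*$. Let $f:\R^n\to\R$ be convex and $L$-smooth, that is,
\[
\|\nabla f(y)-\nabla f(x)\|_*\le L\|y-x\|,\quad\forall x,y\in\R^n.
\]
A \emph{bundle} consists of $N\ge2$ triples $(y_i,f(y_i),g_i)$ with $g_i=\nabla f(y_i)$. Its cuts and its cutting-plane model are
\[
l_i(y)=f(y_i)+\langle g_i,y-y_i\rangle,\qquad l=\max_{i\le N}l_i.
\]
For $\Lambda>0$, let $m_\Lambda$ be the least $\Lambda$-smooth convex function above $l$. It exists for every norm, and $m_L$ is the least $L$-smooth convex interpolant of the bundle (Lemma~\ref{lem:basic}). Thus $m_L$ is the best lower bound on $f$ that the bundle and $L$ can certify. We ask how closely it can be computed.

\begin{definition}[Approximate model]\label{def:model}
For $\alpha\ge1$, an \emph{$\alpha$-model} is a function $r$ with $m_{\alpha L}\le r\le m_L$. An algorithm has \emph{factor} $\alpha$ if, given a bundle, $L$ and $y$, it returns a number in $[m_{\alpha L}(y),m_L(y)]$ with probability at least $2/3$.
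\end{definition}

The inequality $r\le m_L$ says that $r$ lies below every objective consistent with the bundle. The inequality $r\ge m_{\alpha L}$ holds for every convex $\alpha L$-smooth interpolant. Hence every valid interpolating lower model that is convex and $\alpha L$-smooth is an $\alpha$-model.

\subsection{Motivation}
Fersztand and Sun \cite{FS} make two contributions for smooth objectives in the Euclidean norm. They compute $m_L$ by a convex quadratically constrained quadratic program (QCQP), and they use it in a proximal bundle method with complexity $\cO(\epsilon^{-1/2}\log(1/\epsilon))$. The second result has since been improved to the optimal rate $\cO(\epsilon^{-1/2})$ \cite{LMZ}. The first is exact, so what remains to be improved is its scope.

Other norms are a natural target, since bundle methods are often adapted to the geometry of the problem \cite{BTN,Lan}. The existence argument in \cite{FS} rests on conjugacy and needs no inner product in any essential way. One may therefore hope that some other convex program, perhaps a larger one, evaluates $m_L$ in a general norm, at least up to a constant factor. We show that no efficient procedure does so, and we quantify what additional computation can buy.

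\subsection{Contribution}
\begin{enumerate}
\item We prove an unconditional lower bound. An algorithm that works for all norms and makes $N^k$ queries to the dual norm, $k\ge2$, has factor $\Omega(\log N/\log k)$. A constant factor requires $\exp(N^{\Omega(1)})$ queries (Theorem~\ref{thm:lower}).
\item We show that $D$ rounds of a simple aggregation rule give an $\cO(\log N/D+D\log(2D))$-model in every norm (Theorem~\ref{thm:upper}). The lower bound is therefore tight for $\log k\le(\log N)^{1/3}$, a range that covers polynomial and quasi-polynomial budgets (Theorem~\ref{thm:main}).
\item We show that the obstruction persists for one explicit norm. Under randomized Gap-ETH, no polynomial-time algorithm has factor $o(\log N)$ for the $\ell_1$ norm (Theorem~\ref{thm:l1}). The program of \cite{FS}, written with the dual norm, has factor $\cO(\log N)$ and is thus of optimal order.
\item We transfer both lower bounds to the problem of estimating the least smoothness constant with which given data can be interpolated (Corollary~\ref{cor:interp}).
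\end{enumerate}

\subsection{Related work}
\paragraph{Smooth convex interpolation}
Taylor, Hendrickx and Glineur \cite{THG} characterize Euclidean smooth convex interpolation by pairwise inequalities. The least interpolant was obtained by Florea and Nesterov \cite{FN} and, independently, in \cite{FS}. Aguirre and Ostrovskii \cite{AO} give an analogue for smoothness relative to the entropy. Extension theorems in superreflexive spaces \cite{ALM,DM} lose a constant that depends on the space. For H\"older smoothness in the Euclidean norm, pairwise conditions lose a constant \cite{ALM,ZG}. Necessary conditions for coordinate-wise smooth functions appear in \cite{KHG}. These works analyze particular conditions or formulas, whereas our lower bounds apply to all algorithms within a budget.

\paragraph{Smoothing and optimal regularizers}
Smoothing the maximum of $N$ coordinates in the $\ell_\infty$ norm costs an error of order $\log N$; see Samakhoana and Grimmer \cite{SG}. That example is not a computational obstacle, because LogSumExp attains this order. For linear cuts, conjugacy identifies $m_1(0)$ with the least oscillation of a $1$-strongly convex function on the convex hull of the slopes. Such functions are linked to martingales by Pisier \cite{Pisier} and to online learning in \cite{SST,GSJ}. The closest computational result that we know is due to Gatmiry, Schneider and Jegelka \cite{GSJ}. For symmetric sets, they compute a near-optimal regularizer in time exponential in a power of the dimension. They also show that verifying the strong convexity of a \emph{given} function is hard. This does not address the approximation of the optimal value, which is our subject.

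\paragraph{Littlestone dimension}
Alon et al.\ \cite{Alon} bound the sequential Rademacher complexity in terms of the dimension introduced by Littlestone \cite{Lit}. Manurangsi \cite{Man} proves that this dimension is hard to approximate. Section~\ref{sec:l1} uses both theorems. The real-valued version of the dimension is from \cite{RST}, and the corresponding covering bounds are in \cite{BDR}.

\subsection{The Euclidean model}
For the Euclidean norm, \cite{FN,FS} prove that $m_L$ equals
\begin{equation}\label{eq:p}
p_L(y)=\min_{u\in\R^n}\max_{i\le N}\Big\{l_i(y)+\frac1{2L}\|u-g_i\|_*^2\Big\}.
\end{equation}
Adding a proximal term gives the QCQP of \cite{FS}. Problem \eqref{eq:p} remains convex for every norm, and we return to it in Corollary~\ref{cor:p}.

\paragraph{Paper overview}
Section~\ref{sec:general} treats norms given by an oracle. The aggregation scheme is stated in Section~\ref{sec:alg}, and the proofs are outlined in Section~\ref{sec:ideas}. Section~\ref{sec:build} relates the scheme to $m_L$. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, which are combined in Section~\ref{sec:overall}. Section~\ref{sec:l1} treats the $\ell_1$ norm.

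\subsection{Definitions and notations}
Logarithms are natural unless a base is shown, $t_+=\max\{t,0\}$, and $e_1,\dots,e_n$ is the standard basis. In any norm, a differentiable convex function $F$ is $L$-smooth if and only if
\begin{equation}\label{eq:descent}
F(y+h)\le F(y)+\langle\nabla F(y),h\rangle+\tfrac L2\|h\|^2,\quad\forall y,h
\end{equation}
\cite[Theorem 2.1.5]{Nes}. We also use a criterion without derivatives, proved in Appendix~\ref{app:standard}. A finite convex function is $L$-smooth if and only if
\begin{equation}\label{eq:mid}
F(y+h)+F(y-h)-2F(y)\le L\|h\|^2,\quad\forall y,h.
\end{equation}

A \emph{query} at $u\ne0$ returns $\|u\|_*$ and the subdifferential of $\|\cdot\|_*$ at $u$. In Section~\ref{sec:general}, queries are the only access to the norm, and all other computation is free. We write $\alpha^*(N,Q)$ for the infimum of the factors of algorithms that make at most $Q$ queries and work for all dimensions, all norms and all bundles of $N$ cuts.

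\section{Lower models for a general norm}\label{sec:general}
\subsection{Algorithm description}\label{sec:alg}
Classical aggregation averages cuts. When the objective is smooth, the average can also be raised. For affine functions $\varphi$ and $\psi$, define
\[
\varphi\diamond\psi=\frac{\varphi+\psi}2+\frac1{8L}\|\nabla\varphi-\nabla\psi\|_*^2.
\]

\begin{algorithm}[H]
\caption{Aggregated model of rank $D$}\label{alg}
\begin{algorithmic}[1]
\Require cuts $l_1,\dots,l_N$, $L>0$, an integer $D\ge0$
\State $\cC_0\gets\{l_1,\dots,l_N\}$
\For{$d=1,\dots,D$}
\State $\cC_d\gets\{\varphi\diamond\psi:\varphi,\psi\in\cC_{d-1}\}$ \Comment{(aggregation step)}
\EndFor
\State \Return $r_D=\max_{\varphi\in\cC_D}\varphi$
\end{algorithmic}
\end{algorithm}

We have $|\cC_d|\le N^{2^d}$, and each unordered pair of distinct cuts needs at most one query. Algorithm~\ref{alg} therefore makes at most $\frac12\sum_{d=1}^DN^{2^d}\le N^{2^D}$ queries.

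\subsection{Main ideas behind the two bounds}\label{sec:ideas}
\paragraph{Trees of slopes}
If the slopes can be split recursively into well-separated parts, then each level of splitting raises the model by a fixed amount. A bundle of $N$ cuts can contain such a tree of depth $\log_2N$, while $r_D$ sees only trees of depth $D$.

\paragraph{Hiding a tree in the norm}
For the lower bound, we modify the norm on a random set of coordinates so that it contains a tree of depth $\Omega(\log N)$. A query notices the change only if many of its largest entries fall in this set. Random sets are hidden in a similar way in lower bounds for submodular functions \cite{GHIM}.

\paragraph{Trees are the only obstacle}
For the upper bound, we control $m_\Lambda$ by the expected value of $l$ along random walks, following the idea of Pisier's renorming \cite{Pisier}. Without deep trees, the increments of the maximal cut can be predicted from a short description, and only small prediction errors pay for the union bound over $N$ cuts. A last step combines cuts of different magnitudes at a cost that does not depend on the number of scales.

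\subsection{Building the smooth model by aggregation}\label{sec:build}
In this subsection and in Section~\ref{sec:upper}, the cuts may be arbitrary affine functions.

\begin{lemma}\label{lem:basic}
The function $m_L$ exists, and $r_D$ increases pointwise to $m_L$. Moreover:
\begin{enumerate}
\item[(i)] if the cuts come from an $L$-smooth convex $f$, then $m_L$ is the least $L$-smooth convex interpolant of the bundle;
\item[(ii)] $m_L$ is $G$-Lipschitz, where $G=\max_i\|g_i\|_*$;
\item[(iii)] $m_{\beta L}-l\le(m_L-l)/\beta$ for $\beta\ge1$;
\item[(iv)] if all cuts are linear, then $m_L(0)=m_1(0)/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\varphi\diamond\varphi=\varphi$, the sequence $r_D$ is nondecreasing. By definition of the dual norm, $(\varphi\diamond\psi)(y)$ is the supremum over $h$ of $\frac12(\varphi(y+h)+\psi(y-h))-\frac L2\|h\|^2$. Hence
\begin{equation}\label{eq:rec}
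r_{D+1}(y)=\sup_h\Big\{\frac{r_D(y+h)+r_D(y-h)}2-\frac L2\|h\|^2\Big\}.
\end{equation}
By \eqref{eq:mid} and induction, every $L$-smooth convex $F\ge l$ lies above every $r_D$. One such $F$ is a Euclidean quadratic with small curvature and a large constant term. So $\sup_Dr_D$ is finite and convex. Passing to the limit in \eqref{eq:rec} shows that it satisfies \eqref{eq:mid}. It is therefore the least $L$-smooth convex majorant of $l$.

For (i), the inequalities $l_i\le m_L\le f$ fix the value and the gradient of $m_L$ at $y_i$, and every convex interpolant lies above $l$. For (ii), compare $m_L$ with the majorant $m_L(\cdot+h)+G\|h\|$. For (iii), fix $y$. The function
\[
z\mapsto\beta^{-1}m_L(y+\beta(z-y))+(1-\beta^{-1})l(y)
\]
is convex and $\beta L$-smooth, and it lies above $l$ by convexity of $l$. Evaluate it at $y$. For (iv), the map $F\mapsto F(L\,\cdot)/L$ is a bijection from $1$-smooth to $L$-smooth convex majorants.
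\end{proof}

The next definition is the sequential fat-shattering dimension of \cite{RST}.

\begin{definition}[Depth of a set of slopes]\label{def:depth}
Let $\theta>0$. Every nonempty finite set $W\subset\R^n$ contains a $\theta$-tree of depth $0$. It contains a $\theta$-tree of depth $d+1$ if there are $c\in\R$ and $v$ with $\|v\|\le1$ such that both
\[
\{g\in W:\langle g,v\rangle\ge c+\theta\}\quad\text{and}\quad\{g\in W:\langle g,v\rangle\le c-\theta\}
\]
contain $\theta$-trees of depth $d$. The largest depth is denoted $\dim_\theta W$.
\end{definition}

This quantity is monotone in $W$ and at most $\log_2|W|$.

\begin{lemma}\label{lem:tree}
Suppose that each element of $W$ is the slope of a cut whose value at $0$ is at least $-B$. If $\dim_\theta W\ge D$, then $r_D(0)\ge D\theta^2/(2L)-B$.
\end{lemma}
\begin{proof}
We show by induction that $\cC_D$ contains a cut with slope in $\conv W$ and value at least $D\theta^2/(2L)-B$ at $0$. The case $D=0$ is the hypothesis. For the induction step, apply the claim to the two subsets in Definition~\ref{def:depth}. The resulting cuts satisfy $\langle\nabla\varphi-\nabla\psi,v\rangle\ge2\theta$. Thus $\varphi\diamond\psi$ exceeds their average by at least $\theta^2/(2L)$.
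\end{proof}

\subsection{Lower bound for a given number of queries}\label{sec:lower}
Let $n=N\ge256$, let $s=\lfloor N^{1/4}\rfloor\ge4$, and let $q\ge2$ be an integer. Write $\|u\|_{(q)}$ for the largest sum of at most $q$ of the numbers $|u_i|$. For each set $A$ of $s$ coordinates, define
\[
\nu_0(u)=\|u\|_{(q)}+\frac{\|u\|_1}s,\qquad\nu_A(u)=\max\Big\{\nu_0(u),\sum_{i\in A}|u_i|\Big\}.
\]
These will be the \emph{dual} norms. All of them are at most $\frac54\|u\|_1\le2\sqrt N\|u\|_2$, so the primal norms satisfy $\|h\|_2^2\le4N\|h\|^2$. By \eqref{eq:descent}, the function
\begin{equation}\label{eq:hard}
f(y)=\frac{\|y\|_2^2}{8N}+2N
\end{equation}
is $1$-smooth for all of them. Its bundle at the points $y_i=4Ne_i$ has the cuts $l_i(y)=\langle e_i,y\rangle$. We use this same bundle for every norm, with $L=1$. Note that $G\le5/4$.

\begin{lemma}\label{lem:gap}
For the dual norm $\nu_A$, we have $m_1(0)\ge\frac12\lfloor\log_2s\rfloor$. For the dual norm $\nu_0$, we have $m_1(0)\le4\log(1+q)+2$.
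\end{lemma}
\begin{proof}
Under $\nu_A$, every vector supported on $A$ with entries in $[-1,1]$ has primal norm at most $1$. Halving $A$ repeatedly with sign vectors gives $\dim_1\{e_i:i\in A\}\ge\lfloor\log_2s\rfloor$. Lemma~\ref{lem:tree} gives the first claim.

For the second claim we use a shifted entropy, a device from online algorithms \cite{BCN}. For $\lambda$ in the probability simplex, let
\[
H_q(\lambda)=\Big(1+\frac1q\Big)\log(1+q)-\sum_{i=1}^N\Big(\lambda_i+\frac1q\Big)\log(1+q\lambda_i).
\]
This function vanishes at the vertices. Each summand is at least $\lambda_i$, and $\log(1+q)\le q$, so $H_q\le\log(1+q)$. If $|J|\le q$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{i\in J}|\delta_i|\Big)^2\le\sum_{i\in J}\Big(\lambda_i+\frac1q\Big)\sum_{i=1}^N\frac{\delta_i^2}{\lambda_i+1/q}\le-2\,\delta^T\nabla^2H_q(\lambda)\delta.
\]
Set $\Phi=4H_q+4s^{-2}H_N$. Since $\|\cdot\|_1=\|\cdot\|_{(N)}$, we obtain
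\[
-\delta^T\nabla^2\Phi(\lambda)\delta\ge2\|\delta\|_{(q)}^2+2s^{-2}\|\delta\|_1^2\ge\nu_0(\delta)^2.
\]
Consequently,
\[
\Phi\Big(\frac{\lambda+\mu}2\Big)\ge\frac{\Phi(\lambda)+\Phi(\mu)}2+\frac{\nu_0(\lambda-\mu)^2}8.
\]
By induction on $D$, each $\varphi\in\cC_D$ has its slope in the simplex and satisfies $\varphi(0)\le\Phi(\nabla\varphi)$. Lemma~\ref{lem:basic} yields $m_1(0)\le\max\Phi$. Finally, $4s^{-2}\log(1+N)\le16s^{-2}\log(1+s)<2$ because $s\ge4$.
\end{proof}

The next lemma shows that a query rarely distinguishes the two cases.

\begin{lemma}\label{lem:hide}
Fix $u\ne0$ and draw $A$ uniformly among the sets of size $s$. With probability at least $1-s^{-(q+1)}$, the norms $\nu_A$ and $\nu_0$ coincide in a neighborhood of $u$.
\end{lemma}
\begin{proof}
Let $J$ index the $s^2$ largest numbers $|u_i|$. Every other entry has absolute value at most $\|u\|_1/(s^2+1)$. If $|A\cap J|\le q$, then
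\[
\sum_{i\in A}|u_i|\le\|u\|_{(q)}+\frac{s\|u\|_1}{s^2+1}<\nu_0(u),
\]
and this strict inequality persists near $u$. By a union bound, the probability that $|A\cap J|>q$ is at most $\binom s{q+1}(s^2/N)^{q+1}\le s^{-(q+1)}$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge256$ and $k\ge2$ be integers. Suppose that a randomized algorithm makes at most $N^k$ queries and, for every norm on $\R^N$ and every bundle of $N$ cuts with $L=1$, returns a number in
\begin{equation}\label{eq:tol}
[\,m_\alpha(0)-1,\ m_1(0)+1\,]
\end{equation}
with probability at least $2/3$. Then
\[
\alpha\ge\frac{\log_2N}{64\,(1+\log(1+5k))}.
\]
\end{theorem}
\begin{proof}
Take $q=5k$. Since $N<(s+1)^4\le s^5$, the algorithm makes at most $s^q$ queries. Draw $A$ uniformly, and run the algorithm with the same random choices on $\nu_0$ and on $\nu_A$.

The queries of the first run are independent of $A$. By Lemma~\ref{lem:hide}, with probability at least $1-1/s\ge3/4$, both oracles give the same answer to all of them. The two runs are then identical. Each run violates \eqref{eq:tol} with probability at most $1/3$. As $\frac14+\frac13+\frac13<1$, there are a set $A$ and a number that satisfies \eqref{eq:tol} for both norms. Lemmas~\ref{lem:basic}(iv) and~\ref{lem:gap} give
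\[
\frac{\lfloor\log_2s\rfloor}{2\alpha}-1\le4\log(1+q)+3.
\]
We conclude with $\lfloor\log_2s\rfloor=\lfloor\frac14\log_2N\rfloor\ge\frac18\log_2N$.
\end{proof}

\subsection{Bound on the loss of the aggregated model}\label{sec:upper}
\subsubsection{A technical result: from random walks to smooth majorants}
Fix a set $V$ such that $\conv(V\cup-V)$ is the unit ball of $\|\cdot\|$. An \emph{$a$-walk} is a random vector
\[
S=a\sum_{t=1}^\tau\varepsilon_tv_t.
\]
Here the $\varepsilon_t$ are independent uniform signs and $\tau$ is a bounded stopping time. The direction $v_t\in V$ is \emph{predictable}, that is, a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. The \emph{duration} of the walk is $a^2\tau$. The step $a$ is always an integer power of $2$.

\begin{lemma}\label{lem:walk}
Suppose that, for all sufficiently small $a$, every $a$-walk satisfies $\E[l(S)-\frac\Lambda2a^2\tau]\le B$. Then $m_\Lambda(0)\le B$.
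\end{lemma}
\begin{proof}
Let $F_a(z)$ be the supremum of $\E[l(z+S)-\frac\Lambda2a^2\tau]$ over all $a$-walks. This function is convex and $G$-Lipschitz, with $F_a\ge l$ and $F_a(0)\le B$. Taking a first step along $v\in V$ and continuing with arbitrary walks gives
\[
F_a(z)\ge\tfrac12\big(F_a(z+av)+F_a(z-av)\big)-\tfrac\Lambda2a^2.
\]
So $t\mapsto F_a(z+tv)-\frac\Lambda2t^2$ is a concave sequence on $a\mathbb Z$, and
\[
F_a(z+tv)+F_a(z-tv)-2F_a(z)\le\Lambda t^2,\quad\forall t\in a\mathbb Z.
\]
By the Arzel\`a--Ascoli theorem, a subsequence of $F_a$ converges pointwise as $a\to0$. The limit $F$ is convex, with $F\ge l$ and $F(0)\le B$. It satisfies the last inequality for dyadic $t$, and hence for all $t$. The left-hand side is even and convex in $v$, so the inequality extends to all $v$ in the unit ball. This is \eqref{eq:mid} with constant $\Lambda$. Thus $m_\Lambda\le F$.
\end{proof}

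\subsubsection{Cuts on a single scale}
In the rest of Section~\ref{sec:general}, $V$ is the whole unit ball. We use a standard maximal inequality, recalled in Appendix~\ref{app:standard}. Let $X_j=\sum_{t\le T}\varepsilon_tb_{t,j}$, $j\le M$, have predictable coefficients. For every random index $J$ and every $\eta>0$,
\begin{equation}\label{eq:max}
\E X_J\le\frac{\log M}\eta+\frac\eta2\,\E\sum_tb_{t,J}^2.
\end{equation}

The first part of the next proof adapts the randomly updated learner of \cite{Alon}; see also \cite{BDR}.

\begin{lemma}\label{lem:single}
Let $W$ be a set of at most $N$ vectors in the dual unit ball, with $0\in W$ and $\dim_\theta W<D$, where $0<\theta\le1$. Define $\sigma(z)=\max_{g\in W}\langle g,z\rangle$ and
\[
K=\theta\sqrt{40\log N}+\sqrt{2D\log(1+3D/\theta^3)}.
\]
If $a^2\le\theta^2/D$, then every $a$-walk of duration at most $1$ satisfies
\[
\E(\sigma(S)-c)_+\le2K\,2^{-c/(3K)},\quad\forall c\ge0.
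\]
\end{lemma}
\begin{proof}
We first prove that $\E\sigma(S)\le K$. Setting $v_t=0$ after $\tau$, we may assume that there are exactly $T=a^{-2}$ steps.

\emph{A prediction rule.} Divide $\R$ into half-open cells of length $2\theta$. For nonempty $U\subseteq W$ and $\|v\|\le1$, partition $U$ according to the cell containing $\langle g,v\rangle$. Call a part \emph{full} if it has the same $\dim_\theta$ as $U$. Two full parts must belong to adjacent cells, since otherwise $U$ would contain a deeper tree. Let $\pi(U,v)=\langle g',v\rangle$ for a fixed element $g'$ of a full part. Set $\pi(U,v)=0$ if there is no full part or if $U$ is empty. Then $|\pi(U,v)|\le1$, and any $g\in U$ with $|\langle g,v\rangle-\pi(U,v)|>4\theta$ lies in a part that is not full.

\emph{Random updates.} Draw $R\subseteq\{1,\dots,T\}$ independently of the signs, including each time independently with probability $\gamma=a^2D/\theta^2\le1$. For each $g\in W$, start with $U=W$ and predict $\pi_t^g=\pi(U,v_t)$ at time $t$. Call $t$ a \emph{mistake} if $|\langle g,v_t\rangle-\pi^g_t|>4\theta$. If $t$ is a mistake and $t\in R$, replace $U$ by the part containing $g$.

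Every update lowers $\dim_\theta U$, so fewer than $D$ mistakes belong to $R$. For fixed signs and fixed $g$, whether $t$ is a mistake depends only on $R\cap\{1,\dots,t-1\}$. The expected number of mistakes is therefore at most $D/\gamma$. Let $\hat g\in W$ attain $\sigma(S)$, chosen as a function of the signs alone. Then
\begin{equation}\label{eq:res}
\E\,a^2\sum_t\big(\langle\hat g,v_t\rangle-\pi_t^{\hat g}\big)^2\le16\theta^2+4a^2D/\gamma=20\theta^2.
\end{equation}

\emph{The expectation.} We split
\[
\sigma(S)=a\sum_t\varepsilon_t\big(\langle\hat g,v_t\rangle-\pi_t^{\hat g}\big)+a\sum_t\varepsilon_t\pi_t^{\hat g}.
\]
Given $R$, the first sum is one of at most $N$ sums with predictable coefficients. Apply \eqref{eq:max}, average over $R$, use \eqref{eq:res}, and optimize $\eta$. The expectation of the first sum is at most $\theta\sqrt{40\log N}$.

For the second sum, consider lists of at most $D$ distinct times in $R$, each paired with a cell that meets $[-1,1]$. There are at most $3/\theta$ such cells, so there are at most $(1+3|R|/\theta)^D$ lists. Each list defines a predictable sequence in $[-1,1]$: start from $U=W$, predict with $\pi$, and restrict $U$ to the listed cell at each listed time. For every outcome of the signs, $\pi^{\hat g}$ agrees with one of these sequences. By \eqref{eq:max}, the expectation of the second sum given $R$ is at most $\sqrt{2D\log(1+3|R|/\theta)}$. Jensen's inequality and $\E|R|=D/\theta^2$ now give $\E\sigma(S)\le K$.

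\emph{The tail.} Let $\omega(c)$ be the supremum of $\E(\sigma(S)-c)_+$ over $a$-walks of duration at most $1$. Since $\sigma\ge0$, we have $\omega(0)\le K$. Stop a walk at the first time that $\sigma$ reaches $2K$. By Markov's inequality for the stopped walk, this time exists with probability at most $1/2$. At this time $\sigma\le2K+a\le3K$. Given the past, the rest is an $a$-walk of duration at most $1$. As $\sigma$ is subadditive, $\omega(c+3K)\le\omega(c)/2$ for $c\ge0$. Iterating proves the lemma.
\end{proof}

\subsubsection{Main result on the aggregated model}
\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, for every norm, every family of $N\ge2$ affine functions, every $L>0$ and every integer $D\ge1$,
\[
m_{\alpha_DL}\le r_D\le m_L,\qquad\text{where}\quad\alpha_D=C\Big(\frac{\log N}D+D\log(2D)\Big).
\]
\end{theorem}
\begin{proof}
The right inequality is in Lemma~\ref{lem:basic}. We prove the left one at a fixed point, which we translate to $0$.

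\emph{Normalization.} Adding an affine function to all cuts adds it to $r_D$ and to every $m_\Lambda$. Subtracting a cut that is maximal at $0$, we may assume that one cut is zero and that $l_i(z)=\langle g_i,z\rangle-c_i$ with $c_i\ge0$. Take any $\eta>r_D(0)\ge0$, and replace every function $F$ by $F(\sqrt{\eta/L}\,\cdot)/\eta$. We now have $L=1$ and $r_D(0)<1$. It suffices to prove $m_{\alpha_D}(0)\le1$, because we can then undo the scaling and let $\eta$ decrease to $r_D(0)$.

\emph{Grouping the cuts.} For $j\ge0$, let
\[
W_j=\{0\}\cup\Big\{\frac{g_i}{6\cdot2^j}:4^j\le c_i+1<4^{j+1}\Big\},\qquad\sigma_j(z)=\max_{g\in W_j}\langle g,z\rangle.
\]
Aggregating $l_i$ with the zero cut gives $\|g_i\|_*^2/8-c_i/2<1$. Hence $\|g_i\|_*^2<8(c_i+1)$, and $W_j$ lies in the dual unit ball. Set $\theta=D^{-1/2}$. If $\dim_\theta W_j\ge D$, Lemma~\ref{lem:tree} would give
\[
r_D(0)\ge\tfrac12D(6\cdot2^j\theta)^2-4^{j+1}=14\cdot4^j>1.
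\]
So Lemma~\ref{lem:single} applies to every $W_j$ with the same $K$, and $K^2=\cO(\log N/D+D\log(2D))$. By construction,
\begin{equation}\label{eq:scales}
l(z)\le1+\sum_{j\ge0}\big(6\cdot2^j\sigma_j(z)-4^j\big)_+.
\end{equation}

\emph{Grouping the steps.} Let $\beta$ be a power of $2$ with $1/(2K)<\beta\le1/K$. Consider an $a$-walk $S$ with $(a/\beta)^2\le\theta^2/D$. Divide time into consecutive blocks $e=0,1,\dots$, where block $e$ has $4^e\beta^2/a^2$ steps. Let $S^e$ be the sum of the steps that the walk makes in block $e$, and let $P_e$ be the probability that it enters this block.

Put $w_b=1/(b(b+1))$ for integers $b\ge1$, and $w_b=0$ for $b\le0$. These weights sum to $1$, and $\sigma_j$ is subadditive. Therefore
\begin{equation}\label{eq:blocks}
\big(6\cdot2^j\sigma_j(S)-4^j\big)_+\le\sum_{e\ge0}\big(6\cdot2^j\sigma_j(S^e)-4^jw_{j-e}\big)_+.
\end{equation}
Whether block $e$ is entered depends only on the earlier signs. Given these signs, $S^e/(2^e\beta)$ is a walk of duration at most $1$ and step at most $a/\beta$. With $b=j-e$, Lemma~\ref{lem:single} gives
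\begin{align*}
\E\big(6\cdot2^j\sigma_j(S^e)-4^jw_b\big)_+
&\le P_e\cdot6\cdot2^{j+e}\beta\cdot2K\,2^{-2^bw_b/(18\beta K)}\\
&\le4^eP_e\cdot12\cdot2^{\,b-2^bw_b/18}.
\end{align*}
The second line uses $\beta K\le1$. The series $C_1=12\sum_{b\in\mathbb Z}2^{\,b-2^bw_b/18}$ converges to an absolute constant. Summing in \eqref{eq:scales} and \eqref{eq:blocks},
\[
\E\,l(S)\le1+C_1\sum_{e\ge0}4^eP_e.
\]

\emph{Conclusion.} If $\bar e$ is the last block entered, then $a^2\tau\ge\beta^2(4^{\bar e}-1)/3$. Hence $\sum_{e\le\bar e}4^e\le1+4a^2\tau/\beta^2$, and
\[
\E\,l(S)\le1+C_1+16C_1K^2\,\E[a^2\tau].
\]
Lemma~\ref{lem:walk} gives $m_\Lambda(0)\le1+C_1$ for $\Lambda=32C_1K^2$. Since $l(0)=0$, Lemma~\ref{lem:basic}(iii) gives $m_\alpha(0)\le1$ for every $\alpha\ge(1+C_1)\Lambda$. This includes $\alpha_D$ when $C$ is large enough.
\end{proof}

\subsection{Overall approximation factor}\label{sec:overall}
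We can now state our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C'>0$ such that, for all integers $N\ge256$ and $k\ge2$,
\[
c\,\frac{\log N}{\log k}\le\alpha^*(N,N^k)\le C'\Big(\frac{\log N}{\log k}+\log^2k\Big).
\]
In particular, $\alpha^*(N,N^k)=\Theta(\log N/\log k)$ when $\log k\le(\log N)^{1/3}$.
\end{theorem}
\begin{proof}
An algorithm with factor $\alpha$ satisfies \eqref{eq:tol}, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, run Algorithm~\ref{alg} with $D=\lfloor\log_2k\rfloor$ and apply Theorem~\ref{thm:upper}.
\end{proof}

For fixed $k\ge2$, the best factor is of order $\log N$. With $k=\lceil\log N\rceil$, it improves only to order $\log N/\log\log N$. The program of \cite{FN,FS} already attains the first of these orders.

\begin{corollary}\label{cor:p}
For every norm, the function $p_L$ in \eqref{eq:p} is an $\cO(\log N)$-model.
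\end{corollary}
\begin{proof}
For every $u$, we have $\|u-g_i\|_*^2+\|u-g_j\|_*^2\ge\frac12\|g_i-g_j\|_*^2$. Averaging the terms $i$ and $j$ in \eqref{eq:p} gives $p_L\ge r_1\ge m_{\alpha_1L}$. For the other inequality, take $u=\nabla m_L(y)$. By \eqref{eq:descent}, $l_i(y+h)\le m_L(y)+\langle u,h\rangle+\frac L2\|h\|^2$ for all $h$. Optimizing $h$ gives $l_i(y)+\|u-g_i\|_*^2/(2L)\le m_L(y)$.
\end{proof}

\section{Lower models for the $\ell_1$ norm}\label{sec:l1}
In Section~\ref{sec:lower}, the bundle is simple and the difficulty lies in the norm. We now fix a simple norm and place the difficulty in the bundle.

\subsection{Assumptions}
Let $\|\cdot\|=\|\cdot\|_1$, so that $\|\cdot\|_*=\|\cdot\|_\infty$. For convex functions, it suffices to check \eqref{eq:mid} along the axes. This is thus the coordinate-wise smoothness used in coordinate descent. Inputs are rational, and we measure running time.

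For nonempty $\cH\subseteq\{-1,1\}^n$, the Littlestone dimension $\Ldim(\cH)$ is given by Definition~\ref{def:depth} with $\theta=1$, $c=0$, and $v$ restricted to the standard basis. We rely on two published results.

\begin{theorem}[Alon et al.\ \cite{Alon}]\label{thm:alon}
There is an absolute constant $C_0\ge1$ such that, for every $\cH$, every $T$ and every predictable sequence $v_t\in\{e_1,\dots,e_n\}$,
\[
\E\max_{g\in\cH}\sum_{t=1}^T\varepsilon_t\langle g,v_t\rangle\le C_0\sqrt{\Ldim(\cH)\,T}.
\]
\end{theorem}

This is their bound on the sequential Rademacher complexity, written with labels $\pm1$.

The randomized Gap Exponential Time Hypothesis (Gap-ETH) asserts the following for some $\mu>0$ and some constant degree bound. For 3CNF formulas on $M$ variables with that degree bound, no randomized algorithm running in time $2^{o(M)}$ distinguishes satisfiable formulas from those in which every assignment satisfies less than a fraction $1-\mu$ of the clauses.

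\begin{theorem}[Theorem 3 in \cite{Man}]\label{thm:man}
Under randomized Gap-ETH, no polynomial-time algorithm approximates the Littlestone dimension of a class, given as a binary matrix of size $M$, within a factor $o(\log M)$.
\end{theorem}

\subsection{Description of the bundle}
Let $\cH\subseteq\{-1,1\}^n$ have $N\ge2$ elements, with $n\ge2$. Since $\|h\|_2\le\|h\|_1$, the function
\begin{equation}\label{eq:hard1}
f(y)=\tfrac12\|y\|_2^2+\tfrac n2
\end{equation}
is $1$-smooth for the $\ell_1$ norm. Its bundle at the points of $\cH$ consists of the triples $(g,n,g)$, $g\in\cH$. The cutting-plane model is $l(y)=\max_{g\in\cH}\langle g,y\rangle$, and $G=1$.

\subsection{Analysis of the bundle}
\subsubsection{Value of the least interpolant}
The upper bound below turns a Rademacher bound into a smooth majorant, in the spirit of \cite{SST,GSJ}.

\begin{proposition}\label{prop:ldim}
With $d=\Ldim(\cH)\ge1$, this bundle satisfies $d/2\le m_1(0)\le3C_0^2d$.
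\end{proposition}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:tree}, since $\dim_1\cH\ge d$.

For the upper bound, take $V=\{e_1,\dots,e_n\}$ and an $a$-walk $S$ with $a\le1$. Divide time into blocks of $T=\lceil4C_0^2d/a^2\rceil$ steps. Let $S'$ be the part of the walk in one block, and condition on the earlier signs and on entering the block. If the walk stops inside the block, continue it in the direction $e_1$. By convexity of $l$, this cannot decrease the conditional expectation of $l(S')$. Theorem~\ref{thm:alon} thus bounds this expectation by $aC_0\sqrt{dT}$.

The function $l$ is subadditive with $l(0)=0$, and at most $1+\tau/T$ blocks are entered. Hence
\[
\E\,l(S)\le aC_0\sqrt{dT}\Big(1+\frac{\E\tau}T\Big)\le3C_0^2d+\tfrac12\E[a^2\tau].
\]
The last inequality uses $4C_0^2d\le a^2T\le9C_0^2d$. Lemma~\ref{lem:walk} completes the proof.
\end{proof}

\subsubsection{Hardness of approximation}
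\begin{theorem}\label{thm:l1}
Assume randomized Gap-ETH, and let $1\le\alpha(N)=o(\log N)$. No deterministic polynomial-time algorithm returns a number satisfying \eqref{eq:tol} for all bundles of $N$ cuts, with $L=1$ and the $\ell_1$ norm, when the dimension is part of the input. On the other hand, a factor $\cO(\log N)$ is achievable in polynomial time.
\end{theorem}
\begin{proof}
The second claim follows by evaluating $r_1$. For the first, suppose that such an algorithm exists. We may take $\alpha$ nondecreasing, since its running maximum is still $o(\log N)$.

Given a class, remove repeated rows. The cases $N=1$ and $n=1$ are trivial. Otherwise, run the algorithm on the bundle of \eqref{eq:hard1}, and call its output $\xi$. Lemma~\ref{lem:basic}(iv) and Proposition~\ref{prop:ldim} give
\[
\frac d{2\alpha}\le\xi+1\le3C_0^2d+2\le5C_0^2d.
\]
So $(\xi+1)/(5C_0^2)$ approximates $d$ within the factor $10C_0^2\alpha(N)$. As $N$ is at most the size of the matrix, this contradicts Theorem~\ref{thm:man}.
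\end{proof}

\section{Remarks and conclusion}
\paragraph{The bundle subproblem}
The additive tolerance in \eqref{eq:tol} also covers the proximal subproblem. For any $\alpha$-model $r$ of our bundles, Lemma~\ref{lem:basic}(ii) gives
\[
m_\alpha(0)-G^2/2\le\inf_y\big\{r(y)+\tfrac12\|y\|^2\big\}\le m_1(0),
\]
and $G^2/2<1$. Both lower bounds therefore apply to computing the optimal value of the subproblem with proximal parameter equal to $L$.

\paragraph{Interpolation conditions}
For arbitrary triples $(y_i,f_i,g_i)$, let $L^*$ be the infimum of the constants $L$ for which they have an $L$-smooth convex interpolant. The following corollary is proved in Appendix~\ref{app:interp}.

\begin{corollary}\label{cor:interp}
(a) In any norm, if every subfamily of at most $2^D+1$ of the $N$ triples has an $L$-smooth convex interpolant, where $D\ge1$, then $L^*\le\alpha_DL$.

(b) The lower bounds of Theorems~\ref{thm:lower} and~\ref{thm:l1} hold under the same assumptions, with $6\alpha$ in place of $\alpha$, for algorithms that take $N+1$ triples with $L^*<\infty$ and return a number in $[L^*/\alpha,L^*]$.
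\end{corollary}

\paragraph{Conclusion}
The least smooth interpolant of \cite{FN,FS} exists in every norm, but its tractability does not carry over. For general norms given by an oracle, a polynomial budget loses a factor of order $\log N$ in the smoothness constant. Under randomized Gap-ETH, the same loss occurs for the $\ell_1$ norm. These are worst-case statements about arbitrary bundles. They do not bound the number of iterations of a bundle method, whose analysis may need only a weaker model. We do not know whether the term $D\log(2D)$ in Theorem~\ref{thm:upper} can be replaced by a constant.

\appendix
\section{Additional proofs}
\subsection{Proofs of the standard facts \eqref{eq:mid} and \eqref{eq:max}}\label{app:standard}
Adding \eqref{eq:descent} for $h$ and $-h$ gives \eqref{eq:mid}. Conversely, let $F$ be finite and convex and satisfy \eqref{eq:mid}. Replacing $h$ by $th$, dividing by $t$ and letting $t\downarrow0$ gives $F'(y;h)+F'(y;-h)\le0$. Every subdifferential is therefore a singleton, so $F$ is differentiable. The function $t\mapsto F(y+th)-\frac L2t^2\|h\|^2$ is continuous and midpoint concave, hence concave. Its tangent inequality at $0$ is \eqref{eq:descent}.

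For \eqref{eq:max}, let $Z_j=\eta X_j-\frac{\eta^2}2\sum_tb_{t,j}^2$. Successive conditioning and $\cosh x\le e^{x^2/2}$ give $\E e^{Z_j}\le1$. By Jensen's inequality, $\E Z_J\le\log\E\sum_je^{Z_j}\le\log M$. \qed

\subsection{Proof of Corollary~\ref{cor:interp}}\label{app:interp}
(a) Each $\varphi\in\cC_D$ is built from at most $2^D$ of the original cuts. Take an $L$-smooth convex interpolant of these triples and of the $i$-th triple. By Lemma~\ref{lem:basic}, it lies above $\varphi$, so $\varphi(y_i)\le f_i$. Theorem~\ref{thm:upper} gives $m_{\alpha_DL}(y_i)\le r_D(y_i)\le f_i$. Since $m_{\alpha_DL}$ is differentiable and lies above $l_i$, it has value $f_i$ and gradient $g_i$ at $y_i$.

(b) Consider a bundle built from \eqref{eq:hard} or \eqref{eq:hard1}. Its cuts are linear, its function values are at least $2$, and $G^2\le2$. Two of its slopes are at dual distance at least $2$, so $m_1(0)\ge r_1(0)\ge1/2$. Append the triple $(0,1,0)$. The functions $m_\Lambda$ still refer to the original bundle.

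An $L$-smooth convex interpolant of the enlarged data lies above $l$ and equals $1$ at $0$. By Lemma~\ref{lem:basic}(iv), $L\ge m_1(0)$.

Conversely, let $\Lambda=2m_1(0)\ge1$. Then $m_\Lambda(0)=1/2$, and $m_\Lambda$ interpolates the original bundle because $l\le m_\Lambda\le f$. Define
\[
\chi(t)=\begin{cases}1,&t\le1/2,\\1+\frac12(t-\frac12)^2,&1/2\le t\le3/2,\\t,&t\ge3/2.\end{cases}
\]
The function $\chi\circ m_\Lambda$ is convex and interpolates the enlarged data. Since $\chi'$ is $1$-Lipschitz with values in $[0,1]$, its gradient $\chi'(m_\Lambda)\nabla m_\Lambda$ is $(\Lambda+G^2)$-Lipschitz. Hence
\[
m_1(0)\le L^*\le2m_1(0)+2\le6m_1(0).
\]
Dividing a number in $[L^*/\alpha,L^*]$ by $6$ gives a number in $[m_{6\alpha}(0),m_1(0)]$. The proofs of the two lower bounds use only these bundles, so they apply with $6\alpha$. \qed

\end{document}
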